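# A one-dimensional proof of asymptotic normality for the direct estimator of higher-level correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits inference on correlations between latent higher-level variables, such as proteins, from measurements of their lower-level constituents, such as peptides. Wang and Shi (2024) proposed a direct estimator of these correlations and showed that it is asymptotically normal. We give a simpler proof of their theorem, with the same variance and in the same setting: independent and identically distributed subjects, fixed dimensions, finite fourth moments, positive latent variances, and at least two unique variables per latent variable. Completing a square writes the rescaled estimation error exactly as a scalar average plus a negligible squared difference. Neither the multivariate central limit theorem nor any derivative is needed. The argument also covers some heavy-tailed cases in which the underlying covariance estimator has no normal limit at the root-$n$ rate.

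*Keywords:* Asymptotic normality, correlation matrix, latent variables, unique variables

## 1 Introduction

Many quantities of biological interest are seen only through their parts. A mass spectrometer records peptides rather than proteins, and an expression assay records genes rather than pathways. Wang and Shi (2024) treat the higher-level quantities as latent factors and estimate their correlations from averages of lower-level sample covariances. Their main result, Theorem 3.1 of that paper, states that each estimated correlation is asymptotically normal with an explicit variance. Their tests rest on this theorem.

This paper asks how little is needed to prove it. Earlier arguments for statistics of this kind fall into two groups. Those in the first group establish a joint normal limit for sample covariances and pass it through the multivariate delta method. This is the textbook treatment of Pearson's coefficient (Ferguson, 1996, Section 8; van der Vaart, 1998, Chapter 3). It is also the route indicated by Wang and Shi, who state a joint limit for their whole covariance estimator and then express the variance through a gradient. (We have not seen their supplementary proofs, so this description relies on their main text.) Arguments in the second group approximate the statistic by a linear one and bound a multivariate Taylor remainder. Pinelis and Molzon (2016) obtain Berry–Esseen bounds for Pearson's coefficient in this way, and their starting point is the closest to ours. Both groups differentiate a function of several variables.

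We replace that step with an exact identity: the arithmetic and geometric means of two positive numbers differ by half a square. Applied to the denominator of the estimator, it leaves one scalar average, handled by the ordinary central limit theorem, and one square, handled by Markov's inequality. No result of Wang and Shi is assumed.

Several ingredients are classical. Clearing the denominator of a ratio is a device familiar from Fieller (1954). Our scalar summand is the analogue of the influence function of Pearson's coefficient (Devlin et al., 1975). Normalizing a covariance by an arithmetic mean of variances appears in the concordance coefficient of Lin (1989). Averaging covariances over unique, or "pure", variables appears in Bing et al. (2022). Our contribution is the short proof obtained by keeping the remainder exact.

In what follows, vectors are bold, $|\mathcal S|$ is the size of a set, $\otimes$ is the Kronecker product, and $\operatorname{vec}$ stacks the columns of a matrix. A bar denotes an average over subjects, as in $\bar u=n^{-1}\sum_{i=1}^n u_i$. All limits are taken as $n\to\infty$ with the dimensions fixed, and $N(0,0)$ is the point mass at zero.

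## 2 Model

We use the model of Wang and Shi (2024). For independent and identically distributed (i.i.d.) subjects $i=1,\ldots,n$, the observed vector $\mathbf z_i\in\mathbb R^q$ and the latent vector $\mathbf x_i\in\mathbb R^p$ satisfy

$$
\mathbf z_i=A\mathbf x_i+\boldsymbol\varepsilon_i, \tag{1}
$$

where $A$ is a known binary matrix. The vectors $\mathbf x_i$ and $\boldsymbol\varepsilon_i$ are independent with mean zero, $\operatorname{cov}(\mathbf x_i)=\Sigma=(\sigma_{lk})$, and $\operatorname{cov}(\boldsymbol\varepsilon_i)$ is diagonal. The targets are the correlations $r_{lk}=\sigma_{lk}/\sqrt{\sigma_{ll}\sigma_{kk}}$, so each $\sigma_{ll}$ is taken to be positive.

Let $\mathcal S_l$ index the rows of $A$ whose only nonzero entry lies in column $l$. These sets are disjoint. The unique-variable condition is as follows.

**UVC.** $|\mathcal S_l|\ge2$ for $l=1,\ldots,p$.

For any $l$ and $k$, possibly equal, put

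$$
\mathcal P_{lk}=\{(s,t)\in\mathcal S_l\times\mathcal S_k:s\ne t\},\qquad
N_{lk}=|\mathcal P_{lk}|,\qquad
w_{i,lk}=\frac1{N_{lk}}\sum_{(s,t)\in\mathcal P_{lk}}z_{is}z_{it}.
$$

Thus $N_{ll}=|\mathcal S_l|(|\mathcal S_l|-1)$, and $N_{lk}=|\mathcal S_l||\mathcal S_k|$ for $l\ne k$. UVC makes these counts positive. Each product in the sum equals $(x_{il}+\varepsilon_{is})(x_{ik}+\varepsilon_{it})$ with $s\ne t$. The two errors are uncorrelated with each other and with $\mathbf x_i$, so

$$
\mathbb E(w_{i,lk})=\sigma_{lk}. \tag{2}
$$

## 3 Direct Estimation and Inference

Let $\widehat C=(n-1)^{-1}\sum_i\mathbf z_i\mathbf z_i^\top$. The direct estimator averages the entries of $\widehat C$ over $\mathcal P_{lk}$ and then normalizes:

$$
\widehat\sigma_{lk}=\frac1{n-1}\sum_{i=1}^n w_{i,lk},\qquad
\widehat r_{lk}=\frac{\widehat\sigma_{lk}}{\sqrt{\widehat\sigma_{ll}\widehat\sigma_{kk}}}. \tag{3}
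$$

If either estimated variance is nonpositive, $\widehat r_{lk}$ may be given any value.

Fix $l\ne k$, write $r=r_{lk}$, and define

$$
y_i=\frac{w_{i,lk}}{\sqrt{\sigma_{ll}\sigma_{kk}}},\qquad
u_i=\frac{w_{i,ll}}{\sigma_{ll}},\qquad
v_i=\frac{w_{i,kk}}{\sigma_{kk}},\qquad
\psi_i=y_i-\frac r2(u_i+v_i).
$$

By (2), these four variables have means $r$, $1$, $1$ and $0$, respectively. The next identity takes the place of the delta method.

**Lemma 3.1.** *Under model (1) and UVC, whenever $\bar u>0$ and $\bar v>0$,*

$$
\sqrt{\bar u\bar v}\,(\widehat r_{lk}-r)=\bar\psi+\frac r2\left(\sqrt{\bar u}-\sqrt{\bar v}\right)^2. \tag{4}
$$

To state the theorem in its original form, let $C=\operatorname{cov}(\mathbf z_i)$ and

$$
V=\mathbb E[\mathbf z_i\mathbf z_i^\top\otimes\mathbf z_i\mathbf z_i^\top]-\operatorname{vec}(C)\operatorname{vec}(C)^\top .
$$

Let $a$ and $b$ run through the three labels $lk,ll,kk$, in that order. Let $\mathbf m_a\in\mathbb R^{q^2}$ be the indicator vector of $\{s+(t-1)q:(s,t)\in\mathcal P_a\}$, and set

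$$
\Upsilon_{lk}=\left(\frac{\mathbf m_a^\top V\mathbf m_b}{N_aN_b}\right)_{a,b},\qquad
\mathbf f_{lk}=\left(\frac1{\sqrt{\sigma_{ll}\sigma_{kk}}},\,-\frac r{2\sigma_{ll}},\,-\frac r{2\sigma_{kk}}\right)^\top .
$$

**Theorem 3.1** (Wang and Shi, 2024, Theorem 3.1). *Suppose that model (1) and UVC hold and that $\mathbf z_i$ has finite fourth moments. Then, for every $l\ne k$,*

$$
\sqrt n\,(\widehat r_{lk}-r_{lk})\xrightarrow{d}N(0,\delta_{lk}^2),\qquad
\delta_{lk}^2=\mathbf f_{lk}^\top\Upsilon_{lk}\mathbf f_{lk}=\operatorname{var}(\psi_1).
$$

Lemma 3.1 and Theorem 3.1 are proved in Section 6.1. The original statement leaves i.i.d. sampling and the moment condition implicit. Finite fourth moments are exactly what is needed for $V$ to exist.

The scalar form of the variance also simplifies testing. Wang and Shi use the plug-in estimate $\widehat\delta_{lk}^2=\widehat{\mathbf f}_{lk}^\top\widehat\Upsilon_{lk}\widehat{\mathbf f}_{lk}$. It substitutes (3) into $\mathbf f_{lk}$ and replaces $V$ by

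$$
\widehat V=\frac1n\sum_{i=1}^n\mathbf z_i\mathbf z_i^\top\otimes\mathbf z_i\mathbf z_i^\top-\operatorname{vec}(\widehat C)\operatorname{vec}(\widehat C)^\top .
$$

They identify this $q^2\times q^2$ matrix as the main cost of their $p$-values. Writing $\mathbf w_i=(w_{i,lk},w_{i,ll},w_{i,kk})^\top$, we can avoid forming it.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, whenever $\widehat\sigma_{ll}>0$ and $\widehat\sigma_{kk}>0$,*

$$
\widehat\delta_{lk}^2=\frac1n\sum_{i=1}^n\left(\widehat{\mathbf f}_{lk}^\top\mathbf w_i\right)^2. \tag{5}
$$

*Moreover, $\widehat\delta_{lk}^2\to\delta_{lk}^2$ in probability. If $\delta_{lk}>0$, then $\sqrt n(\widehat r_{lk}-r_{lk})/\widehat\delta_{lk}\xrightarrow{d}N(0,1)$.*

The proof is in Section 6.2. To evaluate (5), put $\tau_{il}=\sum_{s\in\mathcal S_l}z_{is}$. Then

$$
w_{i,lk}=\frac{\tau_{il}\tau_{ik}}{N_{lk}}\quad(l\ne k),\qquad
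w_{i,ll}=\frac{\tau_{il}^2-\sum_{s\in\mathcal S_l}z_{is}^2}{N_{ll}}.
$$

Given the sets $\mathcal S_l$, all correlations and standard errors therefore take $O(nq+np^2)$ arithmetic operations.

Finally, because (4) calls for a central limit theorem only for $\bar\psi$, the moment condition can be relaxed.

**Proposition 3.2.** *Suppose that model (1) and UVC hold, that $\mathbb E(\psi_1^2)<\infty$, and that either $r=0$ or $\mathbb E|u_1-v_1|^{4/3}<\infty$. Then $\sqrt n(\widehat r_{lk}-r)\xrightarrow{d}N(0,\operatorname{var}(\psi_1))$.*

The proof is in Section 6.3.

## 4 A Heavy-Tailed Example

In this section, we show that the argument applies even in cases where the joint limit used by Wang and Shi is unavailable. Take $p=2$, $q=4$, $\mathcal S_1=\{1,2\}$, $\mathcal S_2=\{3,4\}$, and independent standard normal errors. Drop the subject index. Let $h$ have a Student $t$ distribution with three degrees of freedom, scaled to unit variance. Let $\mathbf x$ equal $h(2,1)^\top$ or $h(1,2)^\top$ according to an independent fair coin. Then $\sigma_{11}=\sigma_{22}=5/2$, $\sigma_{12}=2$ and $r=4/5$.

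Each $w_{lk}$ equals $x_lx_k$ plus a square-integrable term, because $\mathbf x$ has finite variance and is independent of the normal errors. In

$$
\psi=\tfrac25\left\{w_{12}-\tfrac25(w_{11}+w_{22})\right\},
$$

the terms quadratic in $\mathbf x$ cancel, since $x_1x_2=2h^2$ and $x_1^2+x_2^2=5h^2$. Hence $\mathbb E(\psi^2)<\infty$. Also $\mathbb E|u-v|^{4/3}<\infty$, because $\mathbb E|h|^{8/3}<\infty$. By Proposition 3.2, $\sqrt n(\widehat r_{12}-4/5)$ has a normal limit.

In contrast, $w_{11}$ has infinite variance, because $\mathbb E(h^4)=\infty$. For i.i.d. variables $d_i$, convergence in distribution of $n^{-1/2}\sum_i d_i$ forces $\mathbb E(d_1^2)<\infty$ (Durrett, 2019, Section 3.4). Taking $d_i=w_{i,11}-\sigma_{11}$ shows that $\sqrt n(\widehat\sigma_{11}-\sigma_{11})$ has no limit distribution.

## 5 Discussions

This paper derives the limit theorem for the direct correlation estimator from one algebraic identity. The standard argument is routine. Yet even when trimmed to the three relevant covariance entries, it needs a multivariate central limit theorem, a gradient calculation, and the delta method. The Taylor route avoids the multivariate limit but still needs derivatives and a remainder estimate in three variables. The proof below uses only the scalar central limit theorem, the weak law of large numbers, Markov's inequality, and Slutsky's lemma. It needs no separate treatment of $r=0$, $|r|=1$ or $\delta_{lk}=0$.

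The other theorem of Wang and Shi, their Theorem 3.2, gives the best weight in $\rho\operatorname{diag}(\widehat\Sigma)+(1-\rho)\widehat\Sigma$. It is already elementary, and we record the argument without claiming a simplification. Their formula presumes that $\widehat\Sigma=(\widehat\sigma_{lk})$ is unbiased, so use the divisor $n$ in (3), and assume finite fourth moments. The diagonal does not depend on $\rho$, and each off-diagonal error is $(1-\rho)(\widehat\sigma_{lk}-\sigma_{lk})-\rho\sigma_{lk}$. Up to a constant, the expected squared Frobenius error is therefore

$$
c_1(1-\rho)^2+c_2\rho^2,\qquad
c_1=\sum_{l\ne k}\operatorname{var}(\widehat\sigma_{lk}),\quad
c_2=\sum_{l\ne k}\sigma_{lk}^2 .
$$

If $c_1+c_2>0$, the minimizer over $\rho\ge\rho_0$ is $\max\{c_1/(c_1+c_2),\rho_0\}$. This is their formula, with $c_1=\gamma^2-\beta^2$ and $c_2=\alpha^2-\beta^2$ in their notation, and with their positive-definiteness threshold $\rho_0$ held fixed.

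## 6 Supplementary Material

### 6.1 Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* The divisor in (3) cancels from the ratio, so $\widehat r_{lk}=\bar y/\sqrt{\bar u\bar v}$. Both sides of (4) thus equal $\bar y-r\sqrt{\bar u\bar v}$. ∎

*Proof of Theorem 3.1.* By the weak law, $\bar u\to1$ and $\bar v\to1$ in probability. The event $\{\bar u>1/4,\ \bar v>1/4\}$ therefore has probability tending to one, and values off this event do not affect limits in distribution. On the event we have $\sqrt{\bar u}+\sqrt{\bar v}>1$, and hence $|\sqrt{\bar u}-\sqrt{\bar v}|\le|\bar u-\bar v|$. By (4),

$$
\left|\sqrt{\bar u\bar v}\,\sqrt n\,(\widehat r_{lk}-r)-\sqrt n\,\bar\psi\right|
\le\frac{|r|}2\sqrt n\,(\bar u-\bar v)^2. \tag{6}
$$

Each of the sequences $(u_i-v_i)$ and $(\psi_i)$ is i.i.d. with mean zero. Their terms are quadratic in $\mathbf z_i$ and so have finite variance. The right side of (6) then has expectation $|r|\operatorname{var}(u_1-v_1)/(2\sqrt n)$, so it tends to zero in probability by Markov's inequality. The central limit theorem gives $\sqrt n\,\bar\psi\xrightarrow{d}N(0,\operatorname{var}(\psi_1))$. Since $\bar u\bar v\to1$ in probability, Slutsky's lemma gives the same limit for $\sqrt n(\widehat r_{lk}-r)$.

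It remains to match the two expressions for the variance. Since

$$
\mathbf z_i\mathbf z_i^\top\otimes\mathbf z_i\mathbf z_i^\top=(\mathbf z_i\otimes\mathbf z_i)(\mathbf z_i\otimes\mathbf z_i)^\top
\quad\text{and}\quad
\mathbb E(\mathbf z_i\otimes\mathbf z_i)=\operatorname{vec}(C),
$$

we have $V=\operatorname{cov}(\mathbf z_i\otimes\mathbf z_i)$. By definition, $w_{i,a}=\mathbf m_a^\top(\mathbf z_i\otimes\mathbf z_i)/N_a$ and $\psi_i=\mathbf f_{lk}^\top\mathbf w_i$. Hence $\operatorname{cov}(\mathbf w_i)=\Upsilon_{lk}$ and $\operatorname{var}(\psi_1)=\mathbf f_{lk}^\top\Upsilon_{lk}\mathbf f_{lk}$. ∎

### 6.2 Proof of Proposition 3.1

Put $\widehat{\boldsymbol\sigma}=(\widehat\sigma_{lk},\widehat\sigma_{ll},\widehat\sigma_{kk})^\top$. We have $w_{i,a}=\mathbf m_a^\top(\mathbf z_i\otimes\mathbf z_i)/N_a$ and $\widehat\sigma_a=\mathbf m_a^\top\operatorname{vec}(\widehat C)/N_a$, so

$$
\widehat\Upsilon_{lk}=\frac1n\sum_{i=1}^n\mathbf w_i\mathbf w_i^\top-\widehat{\boldsymbol\sigma}\widehat{\boldsymbol\sigma}^\top .
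$$

Formula (5) follows because $\widehat{\mathbf f}_{lk}^\top\widehat{\boldsymbol\sigma}=\widehat r_{lk}-\widehat r_{lk}/2-\widehat r_{lk}/2=0$. The weak law and continuity give $\widehat\Upsilon_{lk}\to\Upsilon_{lk}$ and $\widehat{\mathbf f}_{lk}\to\mathbf f_{lk}$ in probability, which proves consistency. The last assertion follows from Theorem 3.1 and Slutsky's lemma. ∎

### 6.3 Proof of Proposition 3.2

Model (1) makes $u_i$ and $v_i$ integrable, so the weak law and (6) remain valid. The central limit theorem applies to $\bar\psi$ by assumption. As in Section 6.1, it suffices to show that the right side of (6) tends to zero in probability.

This is immediate if $r=0$. Otherwise we use the Marcinkiewicz–Zygmund law: if $d_i$ are i.i.d. with mean zero and $\mathbb E|d_1|^{4/3}<\infty$, then $n^{-3/4}\sum_i d_i\to0$ almost surely (Durrett, 2019, Section 2.5). With $d_i=u_i-v_i$,

$$
\sqrt n\,(\bar u-\bar v)^2=\Big(n^{-3/4}\sum_{i=1}^n d_i\Big)^2\to0\quad\text{almost surely.}\qquad\blacksquare
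$$
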